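# Pure Jointly Private Quantile Bucketing Has a Sharp Threshold at ε = ln 2

Claude

*Autonomous unpublished manuscript*

## Abstract

In the quantile bucketing problem, each of $n$ users must be told where their value lies among $m$ given quantiles. Publishing the quantiles with the mechanism of Imola et al. (2025) achieves rank error $O((\log b+\log^2 m)/\varepsilon)$ on a domain of size $b$, provided the quantiles are well separated. We ask how far this bound can be improved if nothing is published and only *joint* differential privacy, under substitute adjacency, is required.

For pure privacy, the answer changes at $\varepsilon=\ln 2$. For every fixed $\varepsilon>\ln 2$, we achieve expected error $O(\log^2 (2m))$ on any ordered domain, with no separation assumption. For every fixed $\varepsilon<\ln 2$, splitting the users at the median already requires error $\Omega(\min\{n,\log(b/n)\})$. Combined with known lower bounds for continual counting, this shows that each upper bound is optimal on its side of the threshold, for sufficiently many equally spaced, well-separated quantiles with $b\ge n^2$ and $\varepsilon\le 1$.

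For $(\varepsilon,\delta)$ joint privacy over the reals, with small $\varepsilon$ and $0<\delta\le\varepsilon^2$, the optimal error of the median split is $\min\{n,\varepsilon^{-3/2}\}$ up to a factor $O(\log n\log(n/\delta))$.

## 1 Introduction

Quantiles are often computed so that individuals can be placed among them: a student learns a percentile, or a household learns an income decile. Given $n$ values and target ranks $r_1<\dots<r_m$, the goal is to tell each user which of the $m+1$ buckets contains their value. The error is the largest distance, in ranks, by which a user lands on the wrong side of a target.

The standard private solution publishes quantile estimates and lets each user compare their own value with them. For values in $\{1,\dots,b\}$ and well-separated targets, Imola, Boninsegna, Keller, Aamand, Roy Chowdhury, and Pagh [13] obtain error $O((\log b+\log^2 m)/\varepsilon)$ under pure differential privacy. They cut slices out of the sorted data at noisy ranks, which costs $\log^2 m$. They then select a value from each slice, which costs $\log b$.

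For bucketing, the second step looks unnecessary, since we could just tell users which slice they are in. The natural requirement is then *joint* differential privacy [15]: the answers to all other users together must hide any one user's value.

An obstacle appears in the privacy analysis of [13, Section 4]. The natural map between slicings of adjacent datasets is two-to-one, so it cannot certify a privacy parameter below $\ln 2$. Imola et al. avoid this by using the privacy of the second step. We show that for bucketing, $\ln 2$ is a threshold of the problem itself. Our contributions are as follows.

- **Above $\ln 2$, the domain size can be removed.** For $\varepsilon=\ln 2+\eta$ with $0<\eta\le1$, we give a pure jointly private mechanism with error $O((\log^2(2m)+\log(1/\eta))/\eta)$. It works for all targets and all ordered domains.
- **Below $\ln 2$, no mechanism can remove it.** For fixed $\varepsilon<\ln 2$, the median split requires error $\Omega(\min\{n,\log(b/n)\})$. Thus users with real values can all learn their ranks to within $O(\log^2 n)$ at $\varepsilon=0.70$, while at $\varepsilon=0.69$ the error must be $\Omega(n)$.
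- **Approximate privacy crosses the threshold at an unusual price.** Over the reals, for small $\varepsilon$ and $0<\delta\le\varepsilon^2$, the optimal error of the median split is $\min\{n,\varepsilon^{-3/2}\}$ up to logarithmic factors.

| Joint privacy | Setting | Optimal error |
|---|---|---|
| Pure, $\varepsilon\le\ln 2-c$ | $b\ge n^2$; many equally spaced, well-separated targets | $\Theta((\log b+\log^2 m)/\varepsilon)$ |
| Pure, $\ln 2+c\le\varepsilon\le 1$ | Same | $\Theta(\log^2 m)$ |
| Pure, fixed $\varepsilon<\ln 2$ | Reals; all ranks | $\Theta(n)$ |
| Pure, fixed $\varepsilon\in(\ln 2,1]$ | Reals; all ranks | $\Theta(\log^2 n)$ |
| Small $\varepsilon$, $0<\delta\le\varepsilon^2$ | Reals; targets include the median | $\min\{n,\varepsilon^{-3/2}\}$, up to $O(\log n\log(n/\delta))$ |

*Table 1: Summary of results. Here $c>0$ is any constant.*

### 1.1 Relation to Past Work

The bound of [13] improves on that of Kaplan, Schnapp, and Stemmer [14]. Dwork, Naor, Reingold, and Rothblum [8] release all thresholds with error $O((\log b+\log^2 n)/\varepsilon)$. These results give jointly private bucketing through the billboard lemma [12]. That route cannot remove the dependence on the domain: publishing a quantile requires error growing as $\log b$ under pure privacy [10] and as $\log^* b$ under approximate privacy [3].

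Slicing at noisy ranks and the two-to-one map go back to Bun, Nissim, Stemmer, and Vadhan [3], and Cohen, Lyu, Nelson, Sarlós, and Stemmer [5] developed slicing further. Both of our mechanisms take from [13] the idea of perturbing target ranks with continual counting noise [4, 7]. Our $\log^2 m$ lower bound is a short reduction from the continual counting lower bounds of Bairaktari, Dahl, and Larsen [2] and Harrison and Leeman [11].

Withholding a public output is known to avoid other lower bounds under approximate privacy. Examples are everlasting prediction [17] and the jointly private threshold monitor of [6], which needs a margin of $O(\varepsilon^{-2}\log^2(1/\delta))$. We know of no earlier work that establishes the threshold at $\ln 2$ or the exponent $3/2$.

**Our Approach.** The two-to-one map has a concrete cause: a user at a boundary could belong to either adjacent slice. Empty slices create further possibilities, and we cancel these by weighting runs of empty slices with Catalan numbers.

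The pure lower bound places users along a binary search path, in the spirit of Feldman and Xiao [10]. Each new user doubles the number of label patterns that the mechanism must be able to produce. Privacy lets their total probability grow by only a factor $e^\varepsilon$.

The approximate lower bound begins with a Ramsey argument, as in [1, 6]. It then shows that $1/\varepsilon$ consecutive labels fluctuate no more than independent bits would, up to a constant. This step is inspired by Ryll-Nardzewski's theorem on spreadable sequences [18].

**Limitations.** We consider substitute adjacency with public $n$, and the maximum error over users. Our mechanisms return labels and do not publish quantile values. We do not settle the single point $\varepsilon=\ln 2$. Our approximate bounds differ by logarithmic factors, and the approximate lower bounds assume an infinite domain.

## 2 Background

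A dataset is $X=(x_1,\dots,x_n)$, where $n\ge3$ and the values lie in an ordered domain such as $[b]=\{1,\dots,b\}$ or $\mathbb R$. Let $\rho_i\in[n]$ be the rank of user $i$, with ties broken by index.

The integer targets $0<r_1<\dots<r_m<n$ are public. With $r_0=0$ and $r_{m+1}=n$, their *gap* is $\min_j(r_{j+1}-r_j)$. We write $\bar r=\max_j\min\{r_j,n-r_j\}$, so $\bar r=\lfloor n/2\rfloor$ when the median is a target.

A mechanism gives each user a label $y_i\in\{0,\dots,m\}$. Let $\mathrm{Err}_X(y)$ be the least integer $a\ge0$ such that, for all $i$ and $j$,
$$\rho_i\le r_j-a\ \Rightarrow\ y_i<j,\qquad\quad \rho_i>r_j+a\ \Rightarrow\ y_i\ge j .$$
The *error* of a mechanism is the supremum of $\mathbb E[\mathrm{Err}_X(y)]$ over datasets with distinct values. A mechanism is *order-preserving* if its labels are always nondecreasing in rank.

**Joint Differential Privacy.** Write $U\approx_{\varepsilon,\delta}V$ if $\Pr[U\in S]\le e^\varepsilon\Pr[V\in S]+\delta$ for every event $S$, and likewise with $U$ and $V$ exchanged. The subscript $-i$ deletes coordinate $i$.

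**Definition 2.1** ([15]). A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-jointly private* if $\mathcal M(X)_{-i}\approx_{\varepsilon,\delta}\mathcal M(X')_{-i}$ whenever $X$ and $X'$ differ only in the value of user $i$.

Let $\mathrm{opt}_{\varepsilon,\delta}$ be the infimum of the error over such mechanisms, and let $\mathrm{opt}_\varepsilon=\mathrm{opt}_{\varepsilon,0}$.

We use three known results. A *suffix vector* is a vector of the form $(0,\dots,0,1,\dots,1)$.

**Lemma 2.2** ([4, 7]; see [13, Lemma 3.1]). *For $d\ge1$ and $0<\theta\le1$, there is a distribution $\pi=\pi_{d,\theta}$ on $\mathbb Z^d$ such that $\pi(N)\le e^\theta\pi(N\pm\mathbf e)$ for every $N$ and every suffix vector $\mathbf e$. For every $\beta\in(0,1)$, a sample satisfies $\|N\|_\infty=O(\log(2d)\log(2d/\beta)/\theta)$ with probability at least $1-\beta$. In particular, $\mathbb E\|N\|_\infty=O(\log^2(2d)/\theta)$.*

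**Lemma 2.3** (from [13, Corollaries 4.4 and 5.2]). *There is a constant $C$ such that, on domain $[b]$ with $\varepsilon\le1$, $m\ge2$, and gap at least $Cm\log m\log b/\varepsilon$, we have $\mathrm{opt}_\varepsilon=O((\log b+\log^2m)/\varepsilon)$.*

Appendix A translates the guarantee of [13] into this form.

**Theorem 2.4** ([11, Theorem 1]; see also [2]). *For all sufficiently large $m$, every $1$-differentially private mechanism for the prefix sums of $v\in\{0,1\}^m$ has expected maximum error $\Omega(\log^2m)$ on some input.*

## 3 Proposed Algorithm: CatalanSlices

### 3.1 Technical Overview

Suppose we draw slice sizes independently of the data, cut the sorted users accordingly, and report each user's slice. Fix a user $i$. The answers to the other users determine only the vector $s'$ of slice sizes with $i$ omitted.

If $i$ lies strictly inside a slice of $s'$, one size vector explains this observation. If $i$ lies on a boundary, two do. For a smooth distribution of sizes, the likelihood ratio is therefore about $2$.

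Empty slices make matters worse. If we forbid them, then an empty slice in $s'$ reveals that $i$ is its only member. If we allow them, then a user next to a run of $k$ empty slices has up to $k+2$ explanations.

We allow empty slices and give them extra weight, so that explanations which fill one become unlikely. Filling one slice splits a run of length $k$ into runs of lengths $a$ and $k-1-a$. We therefore want weights with $w(0)=1$ and
$$\sum_{a=0}^{k-1}w(a)\,w(k-1-a)=\theta\, w(k)\qquad(k\ge1)\tag{1}$$
for a small $\theta$. By the Catalan recurrence, the solution is $w(k)=\mathrm{Cat}_k\,\theta^{-k}\le(4/\theta)^k$. The growth is only exponential, so a smooth penalty on short slices can offset it.

### 3.2 Implementation Details

Let $\varepsilon=\ln2+\eta$ with $0<\eta\le1$. Set $\theta=\eta/4$, and let $\mu=O(\log^2(2m)/\theta)$ bound $\mathbb E\|N\|_\infty$ in Lemma 2.2 for all $d\le m$. Put
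$$g=\lceil \ln(4/\theta)/\theta\rceil,\qquad G=g+\lceil4\mu\rceil .$$
If $n\le G$, we give every user label $0$, which has error at most $G$. From now on assume $n>G$.

For a vector $s$ of nonnegative integers, define
$$W(s)=\prod_{R}w(|R|),\qquad H(s)=\exp\Big(-\theta\sum_t\max\{g-s_t,0\}\Big),$$
where $R$ ranges over the maximal runs of zeros in $s$. Each zero contributes at most $4/\theta$ to $W$ and at most $\theta/4$ to $H$. Hence $W(s)H(s)\le1$, with equality when all $s_t\ge g$.

> **Algorithm 1: CatalanSlices**
>
> 1. Choose a maximal set of targets $u_1<\dots<u_d$ such that the *anchors* $u_0=0,u_1,\dots,u_d,u_{d+1}=n$ are at least $G$ apart. Let $\phi(j)$ be the index of the anchor nearest to $r_j$, with ties broken to the left.
> 2. Draw $N\sim\pi_{d,\theta}$. Set $c_0=0$, $c_{d+1}=n$, and $c_t=u_t+N_t$ for $t\in[d]$. Set $s_t=c_{t+1}-c_t$ for $0\le t\le d$.
> 3. If all $s_t\ge0$, accept with probability $W(s)H(s)$. If the draw is not accepted, return to Step 2.
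> 4. Put user $i$ in the slice $t$ with $c_t<\rho_i\le c_{t+1}$, and return $y_i=|\{j:\phi(j)\le t\}|$.

Only Step 4 reads the data, and it uses only comparisons. If $d=0$, there is no noise and all users receive the same label.

## 4 Privacy and Utility Analysis

Proofs for this section are in Appendix B.

**Key Idea.** Wherever the hidden user lies, the explanations of $s'$ involve one or two nonempty slices and at most one run of empty slices. By (1), that whole run counts as only $\theta$ of an explanation.

**Theorem 4.1.** *For $0<\eta\le1$, CatalanSlices is $(\ln2+\eta,0)$-jointly private on every ordered domain.*

The weights leave typical draws untouched, so they cost little accuracy.

**Theorem 4.2.** *For every set of $m$ targets, CatalanSlices is order-preserving, uses at most two draws in expectation, and has error*
$$O\!\left(\frac{\log^2(2m)+\log(1/\eta)}{\eta}\right).$$

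By comparison, the conversion to pure privacy in [13] uses a finite output range and a gap that grows at least linearly in $m$.

## 5 Lower Bounds under Pure Joint Privacy

The results of this section apply to all mechanisms, including those that use the numerical values or do not preserve order. Proofs are in Appendix C.

**Theorem 5.1.** *Let $0<\varepsilon<\ln2$. Let $k\ge2$ be an even integer with $k\le\bar r$ and $2^{k+1}n\le b$. On domain $[b]$,*
$$\mathrm{opt}_\varepsilon\ \ge\ \min\left\{\frac{\bar r}{4},\ \frac{(\ln2-\varepsilon)k-\ln(2k+2)}{4\varepsilon}\right\}.$$

The usual packing argument does not apply directly, because joint privacy says nothing about the labels of the users who are moved. Our proof moves each user before examining that user's label. It also counts only search paths with equally many left and right turns. No extra moves are then needed to keep the target in place, which is what gives the exact constant $\ln 2$.

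The continual counting term is needed on both sides of the threshold.

**Theorem 5.2.** *If $\varepsilon\le1$, $b\ge2n$, the gap is at least $m/\varepsilon$, and $m$ is sufficiently large, then $\mathrm{opt}_\varepsilon=\Omega(\log^2(m)/\varepsilon)$.*

Together these theorems determine when the bound of [13] can be improved for bucketing.

**Corollary 5.3.** *Fix $c>0$. Let $r_j=\lfloor jn/(m+1)\rfloor$, with $m$ sufficiently large in terms of $c$. Suppose that $b\ge n^2$ and that the gap assumption of Lemma 2.3 holds. Then, with constants depending only on $c$,*
$$\mathrm{opt}_\varepsilon=\begin{cases}\Theta\big((\log b+\log^2m)/\varepsilon\big)&\text{if }0<\varepsilon\le\ln2-c,\\[2pt] \Theta(\log^2m)&\text{if }\ln2+c\le\varepsilon\le1.\end{cases}$$

**Corollary 5.4.** *On $\mathbb R$ with targets $1,\dots,n-1$, we have $\mathrm{opt}_\varepsilon=\Theta(n)$ for every fixed $\varepsilon<\ln2$, and $\mathrm{opt}_\varepsilon=\Theta(\log^2n)$ for every fixed $\varepsilon\in(\ln2,1]$.*

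## 6 Bucketing under Approximate Joint Privacy

Proofs for this section are in Appendix D. We first show that a negligible $\delta$ does not rescue slicing below the threshold.

**Proposition 6.1.** *On an infinite domain, for $\varepsilon<\ln2$ and $\delta>0$, every order-preserving $(\varepsilon,\delta)$-jointly private mechanism has error at least*
$$\min\left\{\frac{\bar r}2,\ \frac{2-e^\varepsilon}{16\delta}-\frac14\right\}.$$

A mechanism must therefore blur its boundaries. We do this by interpolating linearly between noisy ranks and adding independent Gaussian noise for each user. If the noisy ranks are about $\ell$ apart, they absorb the effect of a substitution for all but $O(\ell)$ users. Gaussian noise of scale about $\sqrt\ell/\varepsilon$ hides the rest. Since $\ell$ is about $1/\varepsilon$, the exponent $3/2$ appears.

**Theorem 6.2.** *For every ordered domain, every set of targets, $0<\varepsilon\le1$, and $0<\delta\le1/2$,*
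$$\mathrm{opt}_{\varepsilon,\delta}=O\big(\varepsilon^{-3/2}\log n\,\log(n/\delta)\big).$$

This exponent is optimal, even for one target.

**Theorem 6.3.** *On an infinite domain, if $\delta\le\varepsilon^2$ and $\min\{1/\varepsilon,\bar r\}$ exceeds an absolute constant, then*
$$\mathrm{opt}_{\varepsilon,\delta}=\Omega\big(\min\{\bar r,\ \varepsilon^{-3/2}\}\big).$$

The idea is to compare two adjacent blocks of $K\approx1/\varepsilon$ users. Error $\alpha$ forces the numbers of high labels in some such pair to differ by about $K^2/\alpha$ on average. Privacy limits the difference to $O(\sqrt K)$.

## 7 Conclusion

For pure jointly private bucketing, in the setting of Corollary 5.3, the bound of Imola et al. is optimal below $\ln2$. Above $\ln 2$, its dependence on the domain and its gap assumption can both be removed. It remains open to determine the error at $\varepsilon=\ln2$ and the exact logarithmic factors under approximate privacy.

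## A Details From Section 2

**Proof of Lemma 2.3.** For quantile estimates $Z=(z_1,\dots,z_m)$, let
$$D_X(Z)=\max_j\big|\,|\{i:x_i\le z_j\}|-r_j\big|.$$
Under the gap assumption, [13] gives an $(\varepsilon/4)$-differentially private mechanism with $D_X(Z)\le\alpha=O((\log b+\log^2m)/\varepsilon)$ with probability at least $1/2$.

Reweight its output distribution by $e^{-\varepsilon D_X(Z)/4}$, as in the exponential mechanism [16]. A substitution changes $D_X$ by at most $1$. The unnormalized weights therefore change by a factor of at most $e^{\varepsilon/2}$, and the normalized distribution is $\varepsilon$-differentially private. It satisfies $\Pr[D_X>\alpha+t]\le2e^{-\varepsilon t/4}$, so $\mathbb E D_X\le\alpha+8/\varepsilon$.

Set $y_i=|\{j:z_j<x_i\}|$. Then $\mathrm{Err}_X(y)\le D_X(Z)$. The labels $y_{-i}$ depend only on $Z$ and $X_{-i}$, which gives joint privacy. ∎

## B Omitted Proofs From Section 4

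### B.1 Proof of Theorem 4.1

We may assume $d\ge1$. A label is a fixed function of a slice index, so it suffices to prove joint privacy of the slice indices.

For a size vector $s$, write $c_t(s)=s_0+\dots+s_{t-1}$. The accepted vector has distribution $P(s)\propto W(s)U(s)$ on nonnegative integer vectors with sum $n$, where
$$U(s)=H(s)\,\pi\big((c_t(s)-u_t)_{t\in[d]}\big).$$

Fix a user $i$ and the values of all other users. The order of the other users is then fixed. Their slice indices correspond bijectively to their size vector $s'$, which has sum $n-1$.

Suppose that exactly $p\in\{0,\dots,n-1\}$ other users precede $i$. Let $e_t$ be the $t$-th unit vector. Under sizes $s'+e_t$, user $i$ lies in slice $t$ exactly when $t$ belongs to
$$J_p=\{t:\ c_t(s')\le p\le c_{t+1}(s')\}.$$
The probability of observing $s'$ is therefore $Q_p=\sum_{t\in J_p}P(s'+e_t)$. The value of user $i$ affects only $p$, so we must bound $Q_p/Q_{p'}$.

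*The factor $U$.* For any $t$ and $t'$, the cut vectors of $s'+e_t$ and $s'+e_{t'}$ differ by a difference of two suffix vectors. Also, $H(s'+e_t)/H(s')\in\{1,e^\theta\}$. Hence
$$U(s'+e_t)\le e^{3\theta}\,U(s'+e_{t'}).$$

*The factor $W$.* The intervals $[c_t(s'),c_{t+1}(s')]$ with $s'_t>0$ cover $[0,n-1]$ and have disjoint interiors. So $J_p$ contains one or two such indices, and each has $W(s'+e_t)=W(s')$.

The remaining indices in $J_p$ are those with $c_t(s')=c_{t+1}(s')=p$. If there are any, they form one maximal run of zeros of $s'$. By (1), their weights $W(s'+e_t)$ sum to $\theta W(s')$. Thus
$$W(s')\ \le\ \sum_{t\in J_p}W(s'+e_t)\ \le\ (2+\theta)W(s').$$

Combining the two estimates gives $Q_p/Q_{p'}\le(2+\theta)e^{3\theta}\le2e^{4\theta}=e^\varepsilon$. ∎

### B.2 Proof of Theorem 4.2

By Markov's inequality, $\|N\|_\infty\le2\mu$ with probability at least $1/2$. In that event every $s_t\ge G-4\mu\ge g$, so the draw is accepted. The expected number of draws is therefore at most $2$. The accepted noise has probability mass function at most $2\pi$, so its expected norm is at most $2\mu$.

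By maximality of the anchors, $|u_{\phi(j)}-r_j|<G$ for every $j$. Since $\phi$ is nondecreasing, $y_i\ge j$ holds exactly when $\rho_i>c_{\phi(j)}$. The mechanism is thus order-preserving, and
$$\mathrm{Err}_X(y)\le\max_j|c_{\phi(j)}-r_j|\le G+\|N\|_\infty .$$
Its error is at most $G+2\mu$, which is the stated bound. ∎

## C Omitted Proofs From Section 5

### C.1 Proof of Theorem 5.1

Let $r=r_j$ be a target attaining $\bar r$, and call $\mathbf 1[y_i\ge j]$ the *bit* of user $i$. Consider a mechanism with error $\alpha<\bar r/4$, and put $a=\lfloor2\alpha\rfloor$. By Markov's inequality, $\mathrm{Err}\le a$ with probability at least $1/2$ on every dataset with distinct values.

*The datasets.* Start with $r$ users at the lowest $r$ values of $[b]$ and $n-r$ users at the highest $n-r$ values. From each of these two groups, designate $k/2$ *probes* and $a$ other users as *pads*. This is possible because $k/2+a\le\bar r$. Number the probes $1,\dots,k$.

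Let $I_\varnothing$ be the open interval $(n,n+2^kn)$, which lies between the two groups. For a binary string $\tau$ of length less than $k$, let $z_\tau$ be the midpoint of $I_\tau$, which is an integer. Let $I_{\tau0}$ be the open right half of $I_\tau$ and $I_{\tau1}$ its open left half.

For $\tau\in\{0,1\}^t$, obtain $X_\tau$ from the starting dataset by moving probe $h$ to $z_{\tau_1\cdots\tau_{h-1}}$ for each $h\le t$. Let $E_\tau$ be the event that probes $1,\dots,t$ have bits $\tau_1,\dots,\tau_t$. Let $p(\tau)$ be the probability of $E_\tau$ on input $X_\tau$.

*Privacy bounds the total probability.* The datasets $X_{\tau0}$ and $X_{\tau1}$ are equal. They differ from $X_\tau$ only in probe $t+1$, whose label does not enter $E_\tau$. Therefore
$$p(\tau0)+p(\tau1)=\Pr_{X_{\tau0}}[E_\tau]\le e^\varepsilon p(\tau).$$
By induction,
$$\sum_{\sigma\in\{0,1\}^k}p(\sigma)\le e^{\varepsilon k}.\tag{2}$$

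*Accuracy bounds each balanced term.* Let $\sigma$ have exactly $k/2$ zeros. In $X_\sigma$, probe $h$ lies to the left of $I_\sigma$ if $\sigma_h=0$ and to its right otherwise.

Move the $2a$ pads to distinct points of $I_\sigma$, which contains $n-1\ge2a$ integers. Exactly $r-a$ users now lie to the left of $I_\sigma$. So probes with $\sigma_h=0$ have rank at most $r-a$, and probes with $\sigma_h=1$ have rank greater than $r+a$.

On this dataset, $E_\sigma$ has probability at least $1/2$. The event involves no pad's label, so joint privacy applied $2a$ times gives $p(\sigma)\ge e^{-2a\varepsilon}/2$.

There are $\binom{k}{k/2}\ge2^k/(k+1)$ balanced strings. By (2),
$$\frac{2^k}{2k+2}\,e^{-2a\varepsilon}\le e^{\varepsilon k}.$$
Taking logarithms and using $a\le2\alpha$ proves the theorem. ∎

### C.2 Proof of Theorem 5.2

Let $K=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$, so the gap is at least $Km$. Form $m$ groups of $K$ users, and keep the other $n-Km$ users at fixed values.

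Given $v\in\{0,1\}^m$, place the groups as follows. If $v_j=1$, group $j$ occupies reserved values directly after the $r_{j-1}$-th fixed user (before all fixed users when $j=1$). If $v_j=0$, it occupies reserved values above all fixed users. This needs $n+Km\le2n$ values in total.

A group with $v_j=1$ has ranks in $(r_{j-1},r_{j-1}+Km]\subseteq(r_{j-1},r_j]$. A group with $v_j=0$ has ranks above $n-Km\ge r_m$. Hence exactly $r_j-K(v_1+\dots+v_j)$ fixed users have rank at most $r_j$.

Let $F_j$ be the number of fixed users with label less than $j$. It differs from the preceding count by at most $\mathrm{Err}$. So $(r_j-F_j)/K$ estimates $v_1+\dots+v_j$ to within $\mathrm{Err}/K$.

Changing one bit of $v$ moves $K$ users, none of them fixed. Since $K\varepsilon\le1$, these estimates are $1$-differentially private in $v$. Theorem 2.4 shows that the mechanism has error $\Omega(K\log^2m)$. ∎

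### C.3 Proofs of Corollaries 5.3 and 5.4

For Corollary 5.3, the upper bounds are Lemma 2.3 and Theorems 4.1 and 4.2. Theorem 5.2 gives $\Omega(\log^2(m)/\varepsilon)$ in both cases.

When $\varepsilon\le\ln2-c$, the assumptions give $\bar r=\Omega(n)=\Omega(\log(b)/\varepsilon)$ and $b/n\ge\sqrt b$. We may therefore take $k=\Theta(\log b)$ in Theorem 5.1. For large $m$, and hence large $b$, we have $\ln(2k+2)\le ck/2$. This yields $\Omega(\log(b)/\varepsilon)$.

For Corollary 5.4 with $\varepsilon<\ln2$, take $k$ to be the largest even integer at most $n/2$ in Theorem 5.1, and $b=2^{k+1}n$. The error never exceeds $n$, so the bound is tight.

For $\varepsilon>\ln 2$, Theorem 4.2 gives the upper bound. For the lower bound, keep only $\lfloor n^{1/3}\rfloor$ equally spaced targets and apply Theorem 5.2. Discarding targets merges labels, which preserves joint privacy and does not increase the error. ∎

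## D Omitted Proofs From Section 6

### D.1 Reduction to a Random Binary String

Fix a target $r=r_j$ attaining $\bar r$. For $Y\in\{0,1\}^n$, let $\mathrm{err}(Y)$ be the least integer $a\ge0$ such that $Y_\rho=0$ for all $\rho\le r-a$ and $Y_\rho=1$ for all $\rho>r+a$.

**Lemma D.1.** *Suppose an $(\varepsilon,\delta)$-jointly private mechanism on an infinite domain has error $\alpha$. Then there is a random $Y\in\{0,1\}^n$ with $\mathbb E\,\mathrm{err}(Y)\le\alpha$ and $Y_{-p}\approx_{\varepsilon,\delta}Y_{-q}$ for all $p,q\in[n]$. If the mechanism is order-preserving, then $Y$ is nondecreasing.*

*Proof.* Permute the users uniformly at random before running the mechanism, and undo the permutation afterwards. This preserves all the hypotheses. The distribution $\nu_S$ of the bits $\mathbf 1[y_i\ge j]$, listed by rank, now depends only on the set $S$ of $n$ distinct values.

For $\zeta>0$, partition the distributions on $\{0,1\}^n$ into finitely many classes of total variation diameter at most $\zeta$. By Ramsey's theorem, there are values $z_1<\dots<z_{n+1}$ such that $\nu_S$ lies in the same class for all their $n$-element subsets $S$.

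For $p<q$, let $S$ omit $z_{q+1}$ and let $S'$ omit $z_p$. Passing from $S$ to $S'$ moves one user from rank $p$ to rank $q$. So $\nu_S$ with coordinate $p$ deleted is $(\varepsilon,\delta)$-indistinguishable from $\nu_{S'}$ with coordinate $q$ deleted.

Any one of these distributions therefore satisfies the lemma with $\delta+(1+e^\varepsilon)\zeta$ in place of $\delta$. Let $\zeta\to0$ and take a convergent subsequence. ∎

### D.2 Proof of Proposition 6.1

Take $Y$ from Lemma D.1. Write $Y=0^C1^{n-C}$ and $p_c=\Pr[C=c]$, so that $\mathrm{err}(Y)=|C-r|$.

For $1\le c\le n-2$, consider the event that exactly $c$ zeros remain after one coordinate is deleted. Its probability is $p_c+p_{c+1}$ if we delete coordinate $c+1$. It is $p_c$ if we delete coordinate $n$, and $p_{c+1}$ if we delete coordinate $1$. Hence
$$p_c+p_{c+1}\le e^\varepsilon\min\{p_c,p_{c+1}\}+\delta\le\tfrac12e^\varepsilon(p_c+p_{c+1})+\delta .$$
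It follows that $p_c\le2\delta/(2-e^\varepsilon)$ for all $1\le c\le n-1$.

Suppose $\alpha<\bar r/2$. The integers within $2\alpha$ of $r$ all lie in $[1,n-1]$, there are at most $4\alpha+1$ of them, and they carry probability at least $1/2$. So $(4\alpha+1)\cdot2\delta/(2-e^\varepsilon)\ge1/2$. ∎

### D.3 Proof of Theorem 6.2

*The mechanism.* Let $\ell$ be a positive multiple of $4$. Draw $N$ from Lemma 2.2 with $\theta=\varepsilon/4$, with coordinates indexed by $t=-1,0,\dots,\lceil n/\ell\rceil+1$. We can choose $\ell=O(\log n\log(n/\delta)/\varepsilon)$ so that
$$\Pr[\|N\|_\infty\ge\ell/4]\le\delta/2 .$$
If $\|N\|_\infty>\ell/4$, replace $N$ by $0$.

Let $f_N$ be the piecewise linear function with $f_N(t\ell+N_t)=t\ell$ at each *knot* $t\ell+N_t$. Its domain contains $[0,n+1]$. It is increasing, has slope at most $2$, and satisfies $|f_N(\rho)-\rho|\le\ell/4$.

Draw independent standard Gaussians $\xi_i$, and set
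$$\hat\rho_i=f_N(\rho_i)+\sigma\xi_i,\qquad y_i=|\{j:r_j<\hat\rho_i\}| .$$
Here $\sigma=O(\sqrt{\ell\log(1/\delta)}/\varepsilon)$ is chosen so that the Gaussian mechanism is $(\varepsilon/2,\delta/2)$-private for Euclidean sensitivity $\sqrt{40\ell}$ [9, Theorem A.1].

*Accuracy.* We have $\mathrm{Err}\le1+\max_i|\hat\rho_i-\rho_i|$. The error is therefore at most $1+\ell/4+\sigma\sqrt{2\ln(2n)}$, which is within the stated bound.

*Privacy.* Suppose one user moves from rank $p$ in $X$ to rank $q\ge p$ in $X'$. The case $q<p$ is symmetric. Every other user moves from rank $\rho$ to rank $\rho'=\rho-\mathbf 1[p<\rho\le q]$. Define
$$N'_t=N_t-\mathbf 1[p<t\ell\le q].$$
The map $N\mapsto N'$ is a translation by a difference of two suffix vectors. It is injective, and $\pi(N)\le e^{\varepsilon/2}\pi(N')$.

Fix $N$ with $\|N\|_\infty<\ell/4$, so that $\|N'\|_\infty\le\ell/4$. Suppose $\rho$ is more than $2\ell$ from both $p$ and $q$, and lies between knots $t$ and $t+1$. Both $t\ell$ and $(t+1)\ell$ are within $5\ell/4$ of $\rho$. So $\rho$ and these two knots shift by the same amount, and $f_{N'}(\rho')=f_N(\rho)$.

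At most $10\ell$ users remain. Each knot and each rank moves left by $0$ or $1$, so for these users
$$f_N(\rho-1)\le f_{N'}(\rho')\le f_N(\rho+1).$$
Their means thus change by at most $2$. The mean vector of the other users changes by at most $\sqrt{40\ell}$ in Euclidean norm.

For any event $S$ concerning the other users' labels, we conclude that
$$\Pr_X[S]\le\frac\delta2+\sum_{\|N\|_\infty<\ell/4}\pi(N)\Big(e^{\varepsilon/2}\Pr_{X'}[S\mid N']+\frac\delta2\Big)\le e^\varepsilon\Pr_{X'}[S]+\delta .\qquad∎$$

### D.4 Proof of Theorem 6.3

Take $Y$ from Lemma D.1, and suppose $\alpha\le\bar r/8$. Put $a=\lfloor4\alpha\rfloor$, and let $K$ be the largest power of two that is at most $\min\{1/\varepsilon,\bar r\}/4$.

*Step 1: accuracy forces a drift.* By Markov's inequality, $\mathbb EY_\rho\le1/4$ for $\rho\le r-a$, and $\mathbb EY_\rho\ge3/4$ for $\rho>r+a$.

Consider consecutive blocks of $K$ coordinates, beginning with $(r-a-K,r-a]$. After $\lceil2a/K\rceil+1$ steps, the block lies beyond $r+a$. All these blocks lie in $[n]$, because $a+2K\le\bar r$. Along the way, the expected block sum rises by at least $K/2$.

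For an offset $i$, define
$$\Delta_k=\sum_{\rho=i+k+1}^{i+2k}Y_\rho-\sum_{\rho=i+1}^{i+k}Y_\rho .$$
By the preceding paragraph, we can fix $i$ with $(i,i+2K]\subseteq[n]$ and
$$\mathbb E\Delta_K\ge\frac{K^2}{4a+4K}.\tag{3}$$

*Step 2: blocks can be moved.* Let $T\subseteq[n-1]$, and obtain $T'$ by adding $1$ to every element of $T$ that is at least $p$. Then $Y_T=(Y_{-n})_T$ and $Y_{T'}=(Y_{-p})_T$, so $Y_T\approx_{\varepsilon,\delta}Y_{T'}$.

Let $k\le K/2$ be a power of two. Let $B_1,\dots,B_4$ be the sums of the four consecutive blocks of length $k$ in $(i,i+4k]$. Write
$$V_k=\mathbb E\Delta_k^2=\mathbb E(B_2-B_1)^2,\qquad\lambda=e^{2k\varepsilon}.$$
Any two of the four blocks can be reached from the first two by at most $2k$ moves of the above kind. A squared difference of block sums lies in $[0,k^2]$. Applying indistinguishability along these moves gives, for all $u<v$,
$$\lambda^{-1}V_k-2k^3\delta\ \le\ \mathbb E(B_v-B_u)^2\ \le\ \lambda\,(V_k+2k^3\delta).\tag{4}$$

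*Step 3: privacy limits the drift.* We have $\Delta_{2k}=B_3+B_4-B_1-B_2$. Expanding the square shows that
$$\Delta_{2k}^2=\sum_{u\in\{1,2\}}\sum_{v\in\{3,4\}}(B_v-B_u)^2-(B_2-B_1)^2-(B_4-B_3)^2 .$$
By (4),
$$V_{2k}\le(4\lambda-1-\lambda^{-1})V_k+(8\lambda+2)k^3\delta .$$
Since $2k\varepsilon\le1/4$, we have $\lambda\le1+\frac52k\varepsilon$ and $\lambda^{-1}\ge1-2k\varepsilon$. Therefore
$$\frac{V_{2k}}{2k}\le(1+6k\varepsilon)\frac{V_k}{k}+7k^2\delta .$$
Start from $V_1\le1$ and iterate over $k=1,2,4,\dots,K/2$. Using $K\varepsilon\le1/4$ and $\delta\le\varepsilon^2$, we obtain
$$\frac{V_K}{K}\le e^{6K\varepsilon}\Big(1+\frac73K^2\delta\Big)\le9 .$$

Thus $\mathbb E\Delta_K\le3\sqrt K$. Together with (3), this gives
$$4\alpha\ \ge\ a\ \ge\ \frac{K^{3/2}}{12}-K .$$
The right side is at least $K^{3/2}/24$ once $K\ge576$. Since $K\ge\min\{1/\varepsilon,\bar r\}/8$, the theorem follows. ∎
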